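# Circular cone convexity: an exact characterization, level sets and other ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be an arbitrary real function on an open interval, and let $f^{\mathcal L_\theta}$ be the vector-valued function that it induces through the circular cone $\mathcal L_\theta\subset\mathbb R^n$, $n\ge3$. We prove two groups of results. First, a nonaffine $f$ is circular cone convex if and only if $\theta\ge45^\circ$, $f\in C^2$, $f''>0$ and $(f'')^{-1/3}$ is concave. This closes the gap between the necessary and the sufficient conditions of Zhou, Chen and Hung and removes their smoothness hypothesis. Moreover, circular cone convexity already follows from midpoint convexity of all level sets of $f^{\mathcal L_\theta}$. Second, we determine all closed convex cones with respect to which $f^{\mathcal L_\theta}$ is convex. For $f\in C^4$ with $f''>0$, we compute the asymptotics of the smallest such cone on short intervals.

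**MSC:** 26A51; 26B25; 47A63; 90C25

**Keywords:** circular cone; convexity; quasiconvexity; ordering cone

## 1 Introduction

Circular cones are a basic model for conic optimization outside the self-dual setting. For $n\ge2$ and a half-aperture angle $\theta\in(0,90^\circ)$, the circular cone is
$$\mathcal L_\theta:=\{x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid x_1\ge\|x_2\|\cot\theta\}.$$
Its dual cone is $\mathcal L_{90^\circ-\theta}$, and $\mathcal L_{45^\circ}$ is the second-order cone. Put
$$\alpha:=\cot\theta,\qquad\beta:=\tan\theta,\qquad\kappa:=\alpha+\beta.$$
Every $x\in\mathbb R^n$ has the spectral decomposition $x=\lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)}$ of Zhou and Chen [2], where
$$\lambda_1(x)=x_1-\alpha\|x_2\|,\quad\lambda_2(x)=x_1+\beta\|x_2\|,\quad u_x^{(1)}=\frac{(\beta,-\bar x_2)}{\kappa},\quad u_x^{(2)}=\frac{(\alpha,\bar x_2)}{\kappa}.\tag{1}$$
Here $\bar x_2=x_2/\|x_2\|$, or any unit vector if $x_2=0$. A function $f:J\to\mathbb R$ on an interval then induces
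$$f^{\mathcal L_\theta}(x):=f(\lambda_1(x))u_x^{(1)}+f(\lambda_2(x))u_x^{(2)}\tag{2}$$
on the convex set $S:=\{x\mid\lambda_1(x),\lambda_2(x)\in J\}$.

Given a closed convex cone $K$, the map $f^{\mathcal L_\theta}$ is *$K$-convex* if
$$tf^{\mathcal L_\theta}(x)+(1-t)f^{\mathcal L_\theta}(y)-f^{\mathcal L_\theta}(tx+(1-t)y)\in K,\qquad\forall x,y\in S,\ t\in[0,1].\tag{3}$$
When $K=\mathcal L_\theta$, the function $f$ is called *$\mathcal L_\theta$-convex of order $n$ on $S$*.

For $\theta=45^\circ$ this class is well understood. Chen, Chen, Pan and Zhang [3] and Pan, Chiang and Chen [4] identified its continuous members, for $n\ge3$, with the matrix convex functions of order 2. Those were characterized by Kraus [5] and by Hansen and Tomiyama [6]; see Heinävaara [7] for all orders.

For general $\theta$, the closest result is that of Zhou, Chen and Hung [1, Theorem 2.1], who assume $f\in C^2$. Write $\delta(\tau,\tau'):=f(\tau)-f(\tau')-f'(\tau')(\tau-\tau')$. Their necessary conditions, valid for nonaffine $f$, are $\theta\ge45^\circ$, convexity of $f$, the inequality
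$$f''(b)\,\delta(b,a)\ge\frac{2}{(b-a)^2}\,\delta(a,b)^2\qquad(a<b),\tag{4}$$
and a second inequality involving $\theta$. For sufficiency they impose further angle-dependent inequalities. Later work has treated monotonicity [8] and mean inequalities [9], but we know of no published necessary and sufficient condition for $n\ge3$ and $\theta>45^\circ$.

In Section 2 we show, for $n\ge3$, open $J$ and $\theta\ge45^\circ$, that convexity of $f$ together with (4) is necessary and sufficient. In particular, the class is the same for all $\theta\in[45^\circ,90^\circ)$. No regularity of $f$, not even measurability, is assumed. We also derive the characterization from a much weaker hypothesis than (3), namely that each level set
$$S_z:=\{x\in S\mid f^{\mathcal L_\theta}(x)\preceq_{\mathcal L_\theta}z\},\qquad z\in\mathbb R^n,$$
is midpoint convex. To our knowledge this is new even for the second-order cone. A related rigidity of level sets, for noncommutative polynomials on matrices of all sizes, is due to Balasubramanian and McCullough [10].

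In Section 3, again for $n\ge3$ and open $J$, we find for every $f$ all the cones $K$ that satisfy (3). Here the angle matters again, and $\theta=45^\circ$ behaves differently from every other value.

We write $x\preceq_{\mathcal L_\theta}y$ for $y-x\in\mathcal L_\theta$, $K^*$ for the dual cone of $K$, and $e=(1,0,\dots,0)$. The line $\mathbb Re$ is called the axis. We set $\mathcal L_{90^\circ}:=\{x\mid x_1\ge0\}$, $0/0:=0$, and $p/0:=\infty$, $p/\infty:=0$ for $p>0$. **The interval $J$ is open unless stated otherwise.** Finally, $\mathcal C(J)$ denotes the set of functions on $J$ that are either affine, or of class $C^2$ with $f''>0$ and $(f'')^{-1/3}$ concave.

## 2 Circular cone convexity

This section characterizes $\mathcal L_\theta$-convex functions by means of the scalar functions
$$g_w(x):=(1,w)^Tf^{\mathcal L_\theta}(x),\qquad w\in\mathbb R^{n-1}.$$
A vector $z$ lies in $\mathcal L_\theta$ exactly when $(1,w)^Tz\ge0$ for all $\|w\|=\alpha$. Hence $f$ is $\mathcal L_\theta$-convex exactly when $g_w$ is convex for all such $w$.

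On the axis, $g_w(te)=f(t)$. For $x_2\ne0$, put
$$a=\lambda_1(x),\quad b=\lambda_2(x),\quad c=w^T\bar x_2,\quad s=\frac{\alpha+c}{\kappa},\quad\Delta=\Delta(a,b)=\frac{f(b)-f(a)}{b-a}.$$
Since $b-a=\kappa\|x_2\|$, formulas (1) and (2) give
$$g_w(x)=\frac{\beta f(a)+\alpha f(b)}{\kappa}+\Delta\,w^Tx_2=(1-s)f(a)+sf(b).\tag{5}$$

For convex $f$, let $D_f\subset J$ be the set of points where the right derivative of $f$ is differentiable, and denote that second derivative by $f''$. The set $D_f$ has full measure, and $f$ has a second-order Taylor expansion at each of its points. For $a<b$ in $D_f$, put
$$P:=\frac{\Delta-f'(a)}{b-a}=\frac{\delta(b,a)}{(b-a)^2},\qquad Q:=\frac{f'(b)-\Delta}{b-a}=\frac{\delta(a,b)}{(b-a)^2}.\tag{6}$$
Both numbers vanish if $f$ is affine on $[a,b]$, and both are positive otherwise. Inequality (4) reads $2Q^2\le f''(b)P$.

We need five lemmas. The first uses the variables $\mu_1,\mu_2$ of [1, (11)].

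**Lemma 2.1** *Let $f$ be convex, and let $x\in S$ have spectral values $a<b$ in $D_f$. For $h=(h_1,p\bar x_2+q)$ with $q\perp x_2$, put $\mu_1=h_1-\alpha p$, $\mu_2=h_1+\beta p$ and $\sigma=w^Tq$. Then $g_w(x+th)=g_w(x)+tG+\frac12t^2H+o(t^2)$, where*
$$G=(1-s)f'(a)\mu_1+sf'(b)\mu_2+\Delta\sigma,\tag{7}$$
$$H=(1-s)f''(a)\mu_1^2+sf''(b)\mu_2^2+2\sigma(P\mu_1+Q\mu_2)+\kappa[\alpha(1-s)P+\beta sQ]\|q\|^2.\tag{8}$$

*Proof* Let $r=\|x_2\|$. Then $r(t):=\|x_2+th_2\|=r+pt+\epsilon(t)$, where $\epsilon(t)=\|q\|^2t^2/(2r)+o(t^2)$. The spectral values of $x+th$ are
$$a(t)=a+\mu_1t-\alpha\epsilon(t),\qquad b(t)=b+\mu_2t+\beta\epsilon(t),$$
and $w^T(x_2+th_2)=c\,r(t)+\sigma t-c\,\epsilon(t)$. By (5),
$$g_w(x+th)=(1-s)f(a(t))+sf(b(t))+\Delta(a(t),b(t))\,[\sigma t-c\,\epsilon(t)].$$
Insert the Taylor expansions of $f$ and $\Delta(a(t),b(t))=\Delta+(P\mu_1+Q\mu_2)t+o(t)$. This gives (7) and the first three terms of (8). Since $c=\beta s-\alpha(1-s)$, the coefficient of $\epsilon(t)$ is
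$$-\alpha(1-s)f'(a)+\beta sf'(b)-c\Delta=\kappa r[\alpha(1-s)P+\beta sQ],$$
which gives the last term. □

With $\gamma=\|w\|$, we always have $|c|\le\gamma$ and $\sigma^2\le(\gamma^2-c^2)\|q\|^2$. The possible values of $(c,\sigma,\|q\|,\mu_1,\mu_2)$ do not depend on $(a,b)$. If $n\ge3$, then all $c\in[-\gamma,\gamma]$ and $\mu_1,\mu_2\in\mathbb R$ occur together with
$$\|q\|=1,\qquad\sigma=\sqrt{\gamma^2-c^2}.\tag{9}$$
Indeed, one can choose orthonormal $\bar x_2,q$ with $w=c\bar x_2+\sigma q$.

Let $\rho_\varepsilon$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$. For convex $f$, put $f_\varepsilon=f*\rho_\varepsilon$ on $J_\varepsilon=\{t\mid[t-\varepsilon,t+\varepsilon]\subset J\}$. These functions are smooth and convex, and they tend to $f$ locally uniformly.

**Lemma 2.2** *Let $f$ be convex, $k_1,k_2\ge0$ and $k_3,k_4\in\mathbb R$. Suppose that*
$$k_1f''(a)+k_2f''(b)+k_3P+k_4Q\ge0$$
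*for all $a<b$ in a full-measure subset of $D_f$. Then $f_\varepsilon$ satisfies the same inequality for all $a<b$ in $J_\varepsilon$.*

*Proof* The inequality holds at $(a-u,b-u)$ for almost every $u\in[-\varepsilon,\varepsilon]$. Integrate it against $\rho_\varepsilon(u)$. The averages of $P$ and $Q$ are the corresponding quantities for $f_\varepsilon$. Moreover, $f''*\rho_\varepsilon\le f_\varepsilon''$, because the distributional second derivative of $f$ is a nonnegative measure whose absolutely continuous part has density $f''$. □

The next lemma is a one-sided, almost-everywhere form of the theorem of Hansen and Tomiyama [6, Theorem 2.3], to whom the condition on $(f'')^{-1/3}$ is due.

**Lemma 2.3** *If a convex function $f$ satisfies (4) for all $a<b$ in a full-measure subset of $D_f$, then $f\in\mathcal C(J)$. Conversely, every $f\in\mathcal C(J)$ satisfies*
$$2Q^2\le f''(b)P\quad\text{and}\quad2P^2\le f''(a)Q\qquad\text{for all }a<b\text{ in }J.\tag{10}$$

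*Proof* Suppose first that $f$ is smooth, and write $v=f''$, $L=b-a$. Then
$$P=\int_0^1u\,v(b-uL)\,du,\qquad Q=\int_0^1(1-u)\,v(b-uL)\,du.$$
With $v$ and its derivatives evaluated at $b$, we get
$$P=\frac v2-\frac{v'L}3+\frac{v''L^2}8+o(L^2),\qquad Q=\frac v2-\frac{v'L}6+\frac{v''L^2}{24}+o(L^2).$$
Where $v>0$, put $\psi=v^{-1/3}$, so that $\psi''/\psi=(4v'^2-3vv'')/(9v^2)$. It follows that
$$\frac{2Q^2}{f''(b)P}=1+\frac{\psi''(b)}{4\psi(b)}L^2+o(L^2).\tag{11}$$
Thus (4) makes $\psi$ concave on each component of $\{v>0\}$. A concave function is bounded above on bounded intervals, so no component has an endpoint in $J$. Hence $v\equiv0$ or $v>0$ everywhere, and $f\in\mathcal C(J)$.

Now let $f$ be convex and nonaffine. Inequality (4) is equivalent to $f''(b)\xi^2+4Q\xi+2P\ge0$ for all $\xi\in\mathbb R$. By Lemma 2.2 and the smooth case, $\psi_\varepsilon=(f_\varepsilon'')^{-1/3}$ is positive and concave for small $\varepsilon$.

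Take any $a<b$ in $D_f$ with $f'(a)<f'(b)$, and $d>0$ with $[a-d,b+d]\subset J$. For small $\varepsilon$, positivity and concavity give
$$\min_{[a,b]}\psi_\varepsilon\ge\frac{d}{b-a+d}\max_{[a,b]}\psi_\varepsilon.$$
Also $\int_a^b\psi_\varepsilon^{-3}\to f'(b)-f'(a)\in(0,\infty)$. So $\psi_\varepsilon$ is bounded above and away from zero on $[a,b]$, uniformly in small $\varepsilon$. Such intervals exhaust $J$, so a subsequence converges locally uniformly to a positive concave function $\psi$. Consequently $f\in C^2$ and $f''=\psi^{-3}$.

For the converse, let $v=f''=\psi^{-3}$ with $\psi$ positive and concave, and rescale so that $[a,b]=[0,1]$. Then $P=\int_0^1(1-u)v(u)\,du$ and $Q=\int_0^1uv(u)\,du$. For $m>0$, let $\psi_0(u)=(1-u)\psi(0)+um$ and $v_0=\psi_0^{-3}$. The corresponding integrals for $v_0$ are
$$P_0=\frac1{2\psi(0)^2m},\qquad Q_0=\frac1{2\psi(0)m^2},$$
so $2P_0^2=v(0)Q_0$. Choose $m$ such that $P_0=P$.

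The function $\psi-\psi_0$ is concave and vanishes at $0$. Hence there is $u_0\in[0,1]$ with $v\le v_0$ on $[0,u_0)$ and $v\ge v_0$ on $(u_0,1]$. If $u_0=1$, then $P=P_0$ forces $v=v_0$. Otherwise we use
$$0\le\int_0^1(u-u_0)(v-v_0)\,du=(1-u_0)(Q-Q_0).$$
In both cases $Q\ge Q_0$, so $2P^2\le f''(a)Q$. Applying this to $f(-t)$ gives the other inequality. □

**Lemma 2.4** *Let $w\in\mathbb R^{n-1}$ and $\gamma=\|w\|$.*

(a) *Let $J$ be any interval. If $g_w$ is convex, then $f$ is convex. If in addition $\gamma>\min\{\alpha,\beta\}$, then $f$ is affine.*

(b) *Let $f$ be convex and $\gamma\le\min\{\alpha,\beta\}$. If $n=2$, then $g_w$ is convex. If $n\ge3$, then $g_w$ is convex if and only if*
$$(\gamma^2-c^2)\left[\frac{P^2}{(1-s)f''(a)}+\frac{Q^2}{sf''(b)}\right]\le\kappa[\alpha(1-s)P+\beta sQ]\tag{12}$$
*for all $a<b$ in $D_f$ and all $|c|<\gamma$, where $s=(\alpha+c)/\kappa$.*

*Proof* (a) Restriction to the axis shows that $f$ is convex. For fixed $\bar x_2$, the point $x$ depends linearly on $(a,b)$. So $(1-s)f(a)+sf(b)$ is convex on $\{(a,b)\in J^2\mid a\le b\}$. If $\gamma>\min\{\alpha,\beta\}$, one of the choices $\bar x_2=\pm w/\gamma$ makes $s$ or $1-s$ negative. Fixing the other variable at an arbitrary value shows that $f$ is also concave.

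(b) Here $s\in[0,1]$, and $s\in(0,1)$ when $|c|<\gamma$. Thus $H\ge0$ whenever $\sigma=0$, which covers the cases $n=2$ and $|c|=\gamma$. For $\sigma\ne0$,
$$\inf_{\mu_1,\mu_2}H=\kappa[\alpha(1-s)P+\beta sQ]\|q\|^2-\sigma^2\left[\frac{P^2}{(1-s)f''(a)}+\frac{Q^2}{sf''(b)}\right].$$
In view of (9), for $n\ge3$ condition (12) says precisely that $H\ge0$ for all $x,h$ as in Lemma 2.1. This is necessary for convexity of $g_w$. It remains to show that it is sufficient, for any $n\ge2$.

By Lemma 2.2, the inequalities $H\ge0$ pass to $f_\varepsilon$. Convexity is preserved under pointwise limits, so we may assume that $f$ is smooth. Along the axis, $g_w$ is convex because $f$ is. Any other line meets the axis at most once, and away from that point $g_w$ has nonnegative second derivative along the line. At a point $x=x_1e$, formulas (1) and (2) give
$$f^{\mathcal L_\theta}(x+th)=f(x_1)e+tf'(x_1)h+o(t).$$
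So the restriction of $g_w$ to the line is differentiable at the crossing and convex on both sides of it. Hence it is convex. □

The last lemma supplies the initial regularity. Its final step is a boundedness argument of Bernstein–Doetsch type [11].

**Lemma 2.5** *Let $n\ge3$, $w\ne0$, and let $f:J\to\mathbb R$ be arbitrary. If*
$$g_w\Big(\frac{x+y}2\Big)\le\max\{g_w(x),g_w(y)\},\qquad\forall x,y\in S,\tag{13}$$
*then $f$ is convex.*

*Proof* Fix $a<b$ in $J$, and put $m=(\beta a+\alpha b)/\kappa$, $R=(b-a)/\kappa$ and $\gamma=\|w\|$. For $0\le r\le R$, define
$$T(r)=\frac{\beta f(m-\alpha r)+\alpha f(m+\beta r)}\kappa,\qquad U(r)=\frac{f(m+\beta r)-f(m-\alpha r)}\kappa.$$
Choose a unit vector $q\perp w$ and a sign $\iota\in\{1,-1\}$. The two points
$$\big(m,\ \iota rw/\gamma\pm\sqrt{R^2-r^2}\,q\big)$$
have spectral values $a,b$. By (5), $g_w$ equals $T(R)+\iota\gamma rU(R)/R$ at both of them, and it equals $T(r)+\iota\gamma U(r)$ at their midpoint. Using (13) for both signs $\iota$, we obtain
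$$\gamma\,\Big|U(r)-\frac rRU(R)\Big|\le T(R)-T(r).\tag{14}$$
The case $r=0$ gives
$$f\Big(\frac{\beta a+\alpha b}\kappa\Big)\le\frac{\beta f(a)+\alpha f(b)}\kappa\qquad\text{for all }a<b\text{ in }J.\tag{15}$$
By (14) and (15), $f(m)\le T(r)\le T(R)$. So $T$ is bounded on $[0,R]$, and by (14) so is $U$. Since $f(m-\alpha r)=T(r)-\alpha U(r)$ and $f(m+\beta r)=T(r)+\beta U(r)$, the function $f$ is bounded on $[a,b]$.

Let $f_1$ be $f$ minus its affine interpolant at $a,b$, and let $M=\sup_{[a,b]}f_1\in[0,\infty)$. For $t\in(a,b)$, take the largest $r$ with $[t-\alpha r,t+\beta r]\subset[a,b]$. Then $f_1$ vanishes at one endpoint of this interval, so (15) gives $f_1(t)\le M\max\{\alpha,\beta\}/\kappa$. Since $\max\{\alpha,\beta\}<\kappa$, we get $M=0$. Thus $f$ lies below each of its chords. □

We can now prove the main result.

**Theorem 2.1** *Let $n\ge3$, let $J$ be an open interval, and let $f:J\to\mathbb R$ be arbitrary. The following are equivalent.*

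(a) *$f$ is $\mathcal L_\theta$-convex of order $n$ on $S$.*

(b) *$S_z$ is convex for every $z\in\mathbb R^n$.*

(c) *For every $z\in\mathbb R^n$, the set $S_z$ contains the midpoint of any two of its points.*

(d) *Either $f$ is affine, or $\theta\ge45^\circ$, $f$ is convex and (4) holds for all $a<b$ in a full-measure subset of $D_f$.*

(e) *Either $f$ is affine, or $\theta\ge45^\circ$, $f\in C^2(J)$, $f''>0$ and $(f'')^{-1/3}$ is concave.*

*Proof* The implications (a)⇒(b)⇒(c) are immediate, and (d)⇒(e) follows from Lemma 2.3.

(c)⇒(d). We first scalarize along an extreme ray of the dual cone, as Benoist, Borwein and Popovici [12] do for quasiconvex maps. Fix $w$ with $\|w\|=\alpha$ and put $d=(\alpha^2,-w)$, so that $(1,w)^Td=0$. For every $z\in\mathbb R^n$,
$$\lambda_1(z+Nd)=z_1+N\alpha^2-\alpha\|z_2-Nw\|\longrightarrow(1,w)^Tz\qquad(N\to\infty).$$
Hence, if $g_w(x),g_w(y)<t$, then $x,y\in S_{te+Nd}$ for large $N$. By (c) their midpoint lies in the same set, so $g_w((x+y)/2)\le t$. This proves (13), and $f$ is convex by Lemma 2.5. Applying (13) to $x\pm th$ in Lemma 2.1, we also see that
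$$G=0\quad\Longrightarrow\quad H\ge0.\tag{16}$$

A point of $D_f$ with $f'=0<f''$ is the unique minimizer of $f$. Remove this point, if it exists, and call the remaining set $E$. Consider $a<b$ in $E$ such that $f$ is not affine on $[a,b]$. Then $P,Q>0$ and $f'(a)<f'(b)$. We always choose $q$ and $\sigma$ as in (9), with $\gamma=\alpha$.

We claim that $f'(a)\ne0$ and $f'(b)\ne0$. If $f'(a)=0$, then $f''(a)=0$ and $f'(b)>0$. Take $c=0$, so that $0<s<1$ and $\sigma=\alpha$. Now $G$ does not depend on $\mu_1$, and it vanishes for a suitable $\mu_2$. But $H\to-\infty$ as $\mu_1\to-\infty$, contrary to (16). Exchanging the roles of $\mu_1$ and $\mu_2$ shows that $f'(b)\ne0$.

*Case 1: $\theta<45^\circ$.* Since $\beta<\alpha$, we may take $c=\beta$, so that $s=1$ and $\sigma>0$. Then $G=f'(b)\mu_2+\Delta\sigma$ vanishes for a suitable $\mu_2$. Again $H\to-\infty$ as $\mu_1\to-\infty$, contrary to (16). So no such pair $a<b$ exists, and $f$ is affine.

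*Case 2: $\theta\ge45^\circ$.* Fix $\xi\in\mathbb R$ and let $s\downarrow0$, with
$$c=\kappa s-\alpha,\qquad\sigma^2=\kappa s(2\alpha-\kappa s),\qquad\mu_2=\xi/\sigma.$$
Since $f'(a)\ne0$, the equation $G=0$ determines $\mu_1$. Both $\sigma$ and $s\mu_2$ tend to zero, so $\mu_1\to0$. Passing to the limit in $H\ge0$ gives
$$\frac{f''(b)}{2\alpha\kappa}\xi^2+2Q\xi+\alpha\kappa P\ge0.$$
As $\xi$ is arbitrary, $2Q^2\le f''(b)P$, which is (4). If $f$ is affine on $[a,b]$, then (4) is trivial. Thus (4) holds for all $a<b$ in $E$.

(e)⇒(a). If $f$ is affine, so is $f^{\mathcal L_\theta}$. Otherwise $\alpha\le\beta$, and by Lemma 2.4(b) it suffices to check (12) with $\gamma=\alpha$. Since $\kappa\ge2\alpha$,
$$\alpha^2-c^2=\kappa s(2\alpha-\kappa s)\le2\alpha\kappa s(1-s).$$
By (10), the left side of (12) is therefore at most
$$2\alpha\kappa s(1-s)\left[\frac Q{2(1-s)}+\frac P{2s}\right]=\kappa[\alpha(1-s)P+\alpha sQ]\le\kappa[\alpha(1-s)P+\beta sQ].\qquad\square$$

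The characterization of $\mathcal L_\theta$-convexity itself extends to intervals with endpoints and to $n=2$. For nonaffine $C^2$ functions, the case $n=2$ is [1, Theorem 2.2].

**Theorem 2.2** *Let $n\ge2$, let $J$ be any interval with nonempty interior, and let $f:J\to\mathbb R$ be nonaffine. Then $f$ is $\mathcal L_\theta$-convex of order $n$ on $S$ if and only if $\theta\ge45^\circ$, $f$ is convex on $J$ and, when $n\ge3$, the restriction of $f$ to $\operatorname{int}J$ belongs to $\mathcal C(\operatorname{int}J)$.*

*Proof* Necessity follows from Lemma 2.4(a) and Theorem 2.1.

For sufficiency, suppose first that $f$ is continuous on $J$. By Theorem 2.1, or by Lemma 2.4(b) if $n=2$, inequality (3) with $K=\mathcal L_\theta$ holds for points with spectral values in $\operatorname{int}J$. These points are dense in $S$ and $f^{\mathcal L_\theta}$ is continuous, so it holds on $S$.

A general convex $f$ is a continuous convex function plus nonnegative multiples of the indicators $\mathbf 1_{\{m\}}$ of the endpoints $m\in J$. Each such indicator is the pointwise limit of $\varepsilon/(|t-m|+\varepsilon)$ as $\varepsilon\downarrow0$. The continuous case applies to these functions, because for them $(f'')^{-1/3}$ is affine. Finally, $\mathcal L_\theta$-convexity is preserved by nonnegative combinations and pointwise limits. □

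We close the section by comparing these results with earlier ones.

(i) For convex $f\in C^2$ and $\theta\ge45^\circ$, the sufficient conditions [1, (8), (9)] read
$$2P^2\le[\beta^2Q+(\beta^2-1)P]f''(a),\qquad8PQ^2\le[2\beta^2Q+(\beta^2-1)P]f''(a)f''(b).$$
Both follow from (10), which also gives $4PQ\le f''(a)f''(b)$. So they are consequences of (4), and the alternative case [1, (10)] never arises.

(ii) Affine functions are $\mathcal L_\theta$-convex for every $\theta$. They must be excepted from the conclusion $\tan\theta\ge1$ in [1, Theorems 2.1 and 2.2], and they are the only exception.

(iii) By Kraus's theorem [5], in the form given in [7], $f$ is matrix convex of order 2 on an open interval if and only if it is convex, of class $C^2$, and satisfies (10). Thus the identification made in [3, 4] holds for every $\theta\in[45^\circ,90^\circ)$ and $n\ge3$. In this range, $t^p$ is $\mathcal L_\theta$-convex on $(0,\infty)$ exactly for $p\in[-1,0]\cup[1,2]$. On $\mathbb R$, only convex polynomials of degree at most two qualify, since a positive concave function on $\mathbb R$ is constant.

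(iv) The implication (b)⇒(a) needs $n\ge3$. For $n=2$ and $\theta=45^\circ$, both $f^{\mathcal L_\theta}$ and the order act separately on the coordinates $x_1\pm x_2$. So every monotone $f$ satisfies (b).

## 3 Inequalities associated with other ordering cones

When $f$ fails the conditions of Theorem 2.1, inequality (3) may still hold for a different cone. The smallest cone for which a given map is convex has been studied in general by Gissler and Hoheisel [13]. Here we compute it for $f^{\mathcal L_\theta}$, using the standard scalarization by the dual cone.

Put $\hat\theta=\max\{\theta,90^\circ-\theta\}$. For convex nonaffine $f$, define $\varphi=\varphi_\theta(f,J)\in(0,90^\circ]$ by $\cot^2\varphi=\inf\Phi$, where
$$\Phi(a,b,s):=(\kappa s-\alpha)^2+\kappa\,[\alpha(1-s)P+\beta sQ]\Big/\left[\frac{P^2}{(1-s)f''(a)}+\frac{Q^2}{sf''(b)}\right].\tag{17}$$
The infimum is over $0<s<1$ and all $a<b$ in $D_f$ such that $f$ is not affine on $[a,b]$. Letting $s\to0$ and $s\to1$ gives $\cot\varphi\le\min\{\alpha,\beta\}$, that is, $\varphi\ge\hat\theta$.

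**Theorem 3.1** *Let $n\ge3$, let $f$ be a nonaffine function on an open interval $J$, and let $K\ne\mathbb R^n$ be a closed convex cone. Then $f^{\mathcal L_\theta}$ is $K$-convex if and only if one of the following holds:*

(a) *$f$ is convex and $K\supseteq\mathcal L_{\varphi_\theta(f,J)}$;*

(b) *$f$ is concave and $-K\supseteq\mathcal L_{\varphi_\theta(-f,J)}$.*

*Proof* Let $V$ be the set of $\zeta=(\zeta_1,\zeta_2)$ for which $\zeta^Tf^{\mathcal L_\theta}$ is convex. Since $K=K^{**}$, inequality (3) is equivalent to $K^*\subseteq V$.

Suppose that $\zeta=(0,\zeta_2)\in V$ with $\zeta_2\ne0$. The substitution $x_2\mapsto-x_2$ changes the sign of $\zeta^Tf^{\mathcal L_\theta}$, so this function is affine. For $\bar x_2=\zeta_2/\|\zeta_2\|$ it equals $\|\zeta_2\|(f(b)-f(a))/\kappa$. This would make $f$ affine. Hence every nonzero $\zeta\in V$ has $\zeta_1\ne0$, and restriction to the axis shows that $\zeta_1f$ is convex.

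Since $K^*\ne\{0\}$, inequality (3) thus forces $f$ to be convex or concave. Replacing $(f,K)$ by $(-f,-K)$ if necessary, we may assume that $f$ is convex. The nonzero elements of $V$ are then the positive multiples of the vectors $(1,w)$ for which $g_w$ is convex.

Put $\gamma=\|w\|$. By Lemma 2.4, $g_w$ is convex exactly when $\gamma\le\min\{\alpha,\beta\}$ and (12) holds. Pairs with $P=Q=0$ impose no condition. For the other pairs and $|c|<\gamma$, where $c=\kappa s-\alpha$, inequality (12) says $\gamma^2\le\Phi(a,b,s)$. For $|c|\ge\gamma$, this last inequality is automatic. Therefore $g_w$ is convex exactly when $\gamma\le\cot\varphi$. This means $V=\mathcal L_\varphi^*$, and $K^*\subseteq V$ is equivalent to $K\supseteq\mathcal L_\varphi$. □

Complementary angles are linked by a symmetry. With $\tilde f(t)=f(-t)$, formulas (1) and (2) give
$$f^{\mathcal L_\theta}(x)=\tilde f^{\,\mathcal L_{90^\circ-\theta}}(-x).\tag{18}$$
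This shows which order should replace that of $\mathcal L_\theta$ when $\theta<45^\circ$.

**Corollary 3.1** *Let $n\ge3$, let $J$ be open and let $f:J\to\mathbb R$. For every $\theta\in(0,90^\circ)$, the map $f^{\mathcal L_\theta}$ is $\mathcal L_{\hat\theta}$-convex if and only if $f\in\mathcal C(J)$. For nonaffine $f\in\mathcal C(J)$, it is $K$-convex if and only if $K\supseteq\mathcal L_\theta\cup\mathcal L_\theta^*$.*

*Proof* The first assertion is Theorem 2.1, combined with (18) if $\theta<45^\circ$. Hence $\varphi_\theta(f,J)=\hat\theta$ for nonaffine $f\in\mathcal C(J)$. Since $\mathcal L_{\hat\theta}=\mathcal L_\theta\cup\mathcal L_\theta^*$, Theorem 3.1 gives the second assertion. □

Finally, we measure how much the cone must be widened when $(f'')^{-1/3}$ is not concave.

**Theorem 3.2** *Let $n\ge3$, and let $f$ be of class $C^4$ near $t_0$ with $f''(t_0)>0$. Put*
$$\psi=(f'')^{-1/3},\qquad\chi=\max\{0,\psi''(t_0)/\psi(t_0)\},\qquad I_\ell=(t_0-\ell/2,\,t_0+\ell/2).$$
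*Then, as $\ell\downarrow0$ and with angles in radians,*
$$\varphi_\theta(f,I_\ell)-\hat\theta=\begin{cases}\dfrac{\chi}{16}\,\ell^2+o(\ell^2)&\text{if }\theta=\pi/4,\\[3mm]\dfrac{|\tan2\theta|}{192}\,\chi^2\ell^4+o(\ell^4)&\text{if }\theta\ne\pi/4.\end{cases}$$

*Proof* By (18) we may assume $\alpha\le\beta$. Let $\chi_0=\psi''(t_0)/\psi(t_0)$. All error terms below are uniform in $s$ and in $a<b$ from $I_\ell$.

Expansion (11) requires only $f\in C^4$. Together with its reflection, it shows that
$$\frac{2Q^2}{f''(b)P}\quad\text{and}\quad\frac{2P^2}{f''(a)Q}\quad\text{are both of the form}\quad1+\frac{\chi_0}4(b-a)^2+o(\ell^2).$$
So the denominator in (17) can be written as
$$\frac{(1-s)P+sQ}{2s(1-s)(1-\eta)},\qquad\text{where }\eta=\frac{\chi_0}4(b-a)^2+o(\ell^2).$$
Put $\omega=Q/[(1-s)P+sQ]=1+o(1)$. Then
$$\Phi=(\kappa s-\alpha)^2+2\kappa s(1-s)(1-\eta)[\alpha+(\beta-\alpha)s\omega],$$
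which rearranges to
$$\Phi-\alpha^2=\kappa(\beta-\alpha)s^2\big[1+2(1-s)(1-\eta)\omega\big]-2\alpha\kappa\eta\,s(1-s).\tag{19}$$

*Case 1: $\alpha=\beta=1$.* Here (19) reads $\Phi-1=-4\eta s(1-s)$. Hence $\inf\Phi=1-\chi\ell^2/4+o(\ell^2)$.

*Case 2: $\alpha<\beta$.* For small $\ell$, the bracket in (19) is at least $1$. So there is a constant $C>\alpha\chi/[12(\beta-\alpha)]$ such that $\Phi\ge\alpha^2$ whenever $s\ge C\ell^2$. For $s\le C\ell^2$,
$$\Phi-\alpha^2=3\kappa(\beta-\alpha)s^2-\tfrac12\alpha\kappa\chi_0(b-a)^2s+o(\ell^4).$$
Taking the infimum over $0<s\le C\ell^2$ and $0<b-a<\ell$ gives
$$\inf\Phi=\alpha^2-\frac{\alpha^2\kappa\chi^2}{48(\beta-\alpha)}\ell^4+o(\ell^4).$$

The derivative of $\cot^2\varphi$ at $\varphi=\theta$ is $-2\alpha^2\kappa$, and in Case 2 we have $\beta-\alpha=2/|\tan2\theta|$. Both formulas follow. □

For example, $f(t)=e^t$ has $\chi=1/9$. On an interval of small length $\ell$, the half-aperture must be increased by asymptotically $\ell^2/144$ when $\theta=45^\circ$, but only by $|\tan2\theta|\,\ell^4/15552$ when $\theta>45^\circ$. Thus, within $[45^\circ,90^\circ)$, the angle does not affect which functions are circular cone convex, but it does affect how far the others are from being so.
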